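\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\PP}{\mathbb{P}}

\title{An elementary convergence proof for bang-bang-like preparation of GHZ states with time delay}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Entangled states can be prepared by continuous measurement and feedback, but the feedback acts only after a delay. Liu, Dong, Kuang, Petersen and Yonezawa stated that a delayed control switching between $0$ and $1$ prepares a GHZ state of $N$ qubits with probability $1$. They assume that the target lies in a two-dimensional eigenspace of the measured observable, that the Hamiltonians satisfy two uniqueness conditions on equilibria, and that the switching threshold obeys $0<\gamma<4^{-N}$. This paper gives a self-contained proof under these assumptions, for every constant delay and every nonzero measurement efficiency. The problem is reduced to a linear ordinary differential equation, and neither stochastic invariance principles nor quantum state reduction are needed. The proof also accounts for the commands that have been issued but not yet applied, which the original argument does not. For a positive delay, it shows that $0<\gamma<1/4$ suffices for all $N\ge2$.
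\end{abstract}

\section{Introduction}

Bell and GHZ states are standard resources in quantum information processing. A continuous measurement can produce such a state at random, and feedback is used to make the outcome certain; see \citet{review} for a survey. A basic design, due to \citet{MvH}, applies a constant field far from the target and switches with hysteresis to another law near it. Related delay-free designs treat GHZ states with degenerate observables \citep{LKC} and extremal eigenspaces \citep{FT}.

Since the filter takes time to compute, a practical controller sees an old state. Delayed switching laws have been studied for a single spin \citep{KN} and for two and three qubits \citep{VGH}, and \citet{KY} gave a delay-dependent criterion for polynomial feedback. The closest work is that of \citet{source}, whose Theorem~1 asserts that a delayed bang-bang-like law prepares an $N$-qubit GHZ state almost surely. Their argument combines two Lyapunov functions, the deterministic and stochastic LaSalle principles, a state reduction theorem, and a passage from convergence in probability to almost sure convergence. It is not complete. In particular, its key probability bound treats the control as switched off as soon as the state crosses the threshold, and this bound fails for long delays (Remark~\ref{rem:gap}).

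This paper makes two contributions. The first is a proof of that theorem, under its original assumptions, by simpler means. We regard the measurement record as the input of a linear differential equation and construct a record that brings the state near the target and empties the delay line. Girsanov's theorem, optional stopping and L\'evy's zero--one law then give convergence. The simplification is in the tools and the logical structure: the text is not shorter than the original three-step argument, because the delay has to be dealt with. We know of no earlier complete proof. The second contribution is that, for a positive delay and the same conditions on the observable and Hamiltonians, the range $0<\gamma<4^{-N}$ can be enlarged to $0<\gamma<1/4$.

Several ingredients are borrowed. The pathwise form of the filter is due to \citet{KJ}, following Clark, and Lemma~\ref{lem:record} is an easy case of the support theorem of \citet{SV}. Combining reachability with a positive probability of staying near the target is the strategy of \citet{MvH} and \citet{LAM}. The use of the averaged equation and its equilibrium $I_n/n$ follows \citet{source}. Lemma~\ref{lem:fast} uses the saturation technique of \citet{JK}. The versions needed here are all proved below.

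Section~\ref{sec:model} describes the model. Section~\ref{sec:control} gives the control law, three lemmas and the convergence theorem, and Section~\ref{sec:conclusion} concludes. A fact about two-level systems is proved in the Appendix.

\section{System model and control task}\label{sec:model}

Let $N\ge2$ and $n=2^N$. The state $\rho_t$, an $n\times n$ density matrix, obeys the stochastic master equation
\begin{equation}\label{sme}
d\rho_t=-i[K_{u(t)},\rho_t]\,dt-\tfrac{\Gamma}{2}[A,[A,\rho_t]]\,dt
+\sqrt{\eta\Gamma}\,\bigl(A\rho_t+\rho_tA-2\Tr(A\rho_t)\rho_t\bigr)\,dW_t .
\end{equation}
Here $K_u=H_0+H_1+uH_2$ with Hermitian $H_j$, the input $u(t)$ takes values in $\{0,1\}$, $\Gamma>0$ is the measurement strength, $0<\eta\le1$ is the efficiency, and $W$ is a Wiener process for the filtration $(\cF_t)$.

The task is to prepare $\rho_d=|\varphi\rangle\langle\varphi|$, where $|\varphi\rangle=(|\zeta\rangle\pm|\zeta^c\rangle)/\sqrt2$ for a bit string $\zeta$ and its complement $\zeta^c$. The observable $A$ is real and diagonal, and one of its eigenvalues, $\lambda_d$, has the eigenspace
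\[
E=\operatorname{span}\{|\zeta\rangle,|\zeta^c\rangle\}.
\]
The other eigenvalues are arbitrary. We write $P$ for the orthogonal projection onto $E$. For a nonzero matrix $\sigma\ge0$, the fidelity is
\[
F(\sigma)=\Tr(\rho_d\sigma)/\Tr\sigma .
\]
Put $F_t=F(\rho_t)$. Since $\Tr[(\rho_t-\rho_d)^2]\le2(1-F_t)$, it suffices to prove $F_t\to1$.

\section{Bang-bang-like control with time delay}\label{sec:control}

\subsection{Control law and conditions on the Hamiltonians}

Put $a=\sqrt{\gamma/2}$ and $b=\sqrt\gamma$. The sets $S_{\ge1-\gamma/2}$ and $S_{<1-\gamma}$ of \citet{source} are $\{F\le a\}$ and $\{F>b\}$, so their law with delay $\tau$ reads
\begin{equation}\label{law}
u(t+\tau)=
\begin{cases}
1,&F_t\le a,\\
0,&F_t>b,\\
\text{its preceding value (initially $1$)},&a<F_t\le b.
\end{cases}
\end{equation}
A \emph{step function} is piecewise constant with finitely many jumps in each bounded interval. The input on $[0,\tau)$ comes from the initial history, and we allow any $\{0,1\}$-valued step function there. The closed loop is built from the solutions of \eqref{sme} with constant input, which exist, are unique and remain states \citep[Proposition~3.3]{MvH}. Switching times cannot accumulate, because $F_t$ changes by $b-a$ between consecutive commands.

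The Hamiltonians are assumed to satisfy the following conditions.
\begin{itemize}
\item[(C1)] $\rho_d$ commutes with $K_0$, and no other state supported in $E$ does.
\item[(C2)] $I_n/n$ is the only state commuting with both $A$ and $K_1$.
\end{itemize}
These are the hypotheses of \citet{source} on the equilibria of their equations (17) and (19), which are posed on the states supported in $E$ and on the states commuting with $A$, respectively.

\subsection{The measurement record as an input}

Let $C=\sqrt{\eta\Gamma}\,(A-\lambda_dI_n)$, so that $\ker C=E$. For Hermitian $H$ define
\[
\cC\sigma=C\sigma+\sigma C,\qquad
\cL_H\sigma=-i[H,\sigma]-\tfrac1{2\eta}[C,[C,\sigma]]-\tfrac12\cC^2\sigma .
\]
Then $e^{c\cC}\sigma=e^{cC}\sigma e^{cC}$ and $\Tr(\cL_H\sigma)=-2\Tr(C^2\sigma)$. We compare \eqref{sme} with
\begin{equation}\label{ode}
\dot\sigma=\bigl(\cL_{K_{u(t)}}+v(t)\,\cC\bigr)\sigma ,
\end{equation}
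where $v$ is any real step function. The right side has the form $G\sigma+\sigma G^\dagger+(\eta^{-1}-1)C\sigma C$, so the flow preserves the nonzero positive semidefinite matrices. Inputs $u$ on an interval are compared in the $L^1$ norm.

\begin{lemma}\label{lem:record}
Fix a state $\rho$ and a step input $u$ on $[0,T]$.
\begin{itemize}
\item[(i)] Almost every trajectory of \eqref{sme} with these data is a uniform limit of normalised solutions of \eqref{ode} with the same data.
\item[(ii)] For each such solution $\sigma$ and each $\varepsilon>0$ there is $p>0$ with the following property. If $R$ is a stopping time and the input of \eqref{sme} on $[R,R+T]$ is $\cF_R$-measurable, then
\[
\PP\Bigl(\sup_{t\le T}\bigl\|\rho_{R+t}-\sigma(t)/\Tr\sigma(t)\bigr\|<\varepsilon\Bigm|\cF_R\Bigr)\ge p
\]
whenever $R<\infty$ and $\rho_R$ and that input are within distance $p$ of $\rho$ and $u$.
\end{itemize}
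\end{lemma}

\begin{proof}
Count time from $R$, with $R=0$ in (i). Let $dY=dW+2\Tr(C\rho_t)\,dt$ and $d\Lambda=2\Tr(C\rho_t)\Lambda\,dY$, with $Y_0=0$ and $\Lambda_0=1$. By It\^o's formula, $\tilde\rho=\Lambda\rho$ satisfies $d\tilde\rho=(\cL_{K_u}+\frac12\cC^2)\tilde\rho\,dt+\cC\tilde\rho\,dY$, and hence $\chi=e^{-Y\cC}\tilde\rho$ satisfies
\[
\dot\chi=e^{-Y\cC}\cL_{K_u}e^{Y\cC}\chi .
\]
By Gronwall's inequality, the path $\tilde\rho$ depends continuously on the initial state, on $u\in L^1$ and on the continuous path $Y$. When $Y$ is replaced by a piecewise linear path with slope $v$, it solves \eqref{ode}. Such paths are dense, which gives (i).

Let $B$ be a small uniform ball around $\int_0^\cdot v$, and let $\mu(B)>0$ be its Wiener measure. The drift of $Y$ is at most $2\|C\|$ in modulus. Girsanov's theorem and the Cauchy--Schwarz inequality give $\PP(Y\in B\mid\cF_R)\ge e^{-4\|C\|^2T}\mu(B)^2$, which proves (ii).
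\end{proof}

The next lemma contains all that we need from the two uniqueness assumptions.

\begin{lemma}\label{lem:hyp}
Under {\rm(C1)} and {\rm(C2)}, the solutions of \eqref{ode} from any nonzero $\sigma(0)\ge0$ satisfy:
\begin{itemize}
\item[(i)] On a bounded interval where $u$ and $v$ are constant, $C\sigma(t)=0$ for only finitely many $t$, unless $u=0$ and $\sigma$ is a constant multiple of $\rho_d$.
\item[(ii)] If $u\equiv v\equiv0$ and $F(\sigma(0))>0$, then $F(\sigma(t))$ is nondecreasing and tends to $1$.
\item[(iii)] If $u\equiv1$ and $Q$ is Hermitian with $\Tr Q>0$, then $\Tr(Q\sigma(t))>0$ for some $v$ and $t$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Extend the solution to all $t$ with the same constants. If the analytic function $C\sigma(t)$ has infinitely many zeros in the interval, it vanishes identically, and $\dot\sigma=-i[K_u,\sigma]$. The time average of $\sigma/\Tr\sigma$ is then a state supported in $E$ that commutes with $K_u$ and $A$. By (C2), $u=0$. By (C1), the average is $\rho_d$ and $F(\sigma(t))$ is constant, so $F(\sigma(t))=1$.

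(ii) The numerator $\Tr(\rho_d\sigma)$ is constant, while $\frac{d}{dt}\Tr\sigma=-2\Tr(C^2\sigma)\le0$. By (i), $F$ increases strictly over a unit of time from every state with $0<F<1$. By continuity, no such state can be a limit point of $\sigma(t)/\Tr\sigma(t)$.

(iii) Otherwise Lemma~\ref{lem:record}(i) gives $\Tr(Q\,\mathbb E\rho_t)\le0$ for all $t$, where $\rho_t$ solves \eqref{sme} with $u\equiv1$. Any limit point $\bar\rho$ of $T^{-1}\int_0^T\mathbb E\rho_t\,dt$ satisfies $i[K_1,\bar\rho]+\frac\Gamma2[A,[A,\bar\rho]]=0$. Multiplying by $\bar\rho$ and taking the trace gives $[A,\bar\rho]=0$, and then $[K_1,\bar\rho]=0$. So $\bar\rho=I_n/n$ by (C2), and $\Tr(Q\bar\rho)>0$, a contradiction.
\end{proof}

A rapidly varying record can undo the coupling between different eigenspaces of $A$. Let $Z_u$ be $K_u$ with the entries $(j,k)$ for which $C_{jj}\ne C_{kk}$ set to zero, so that $[Z_u,C]=0$. Write $\cU(H)\sigma=e^{-iH}\sigma e^{iH}$. For a fixed value of $u$, call a linear map \emph{instantaneous} if it is a limit of propagators of \eqref{ode} over intervals whose lengths tend to zero.

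\begin{lemma}\label{lem:fast}
The maps $e^{c\cC}$ and $\cU(\theta(K_u-Z_u))$ are instantaneous for all real $c$ and $\theta$.
\end{lemma}

\begin{proof}
Let $\Sigma$ be the closure of the set of pairs $(t,\Phi)$, where $\Phi$ is a propagator of \eqref{ode} over $[0,t]$. It is a semigroup under $(t,\Phi)(t',\Phi')=(t+t',\Phi\Phi')$, and $\Phi$ is instantaneous exactly when $(0,\Phi)\in\Sigma$. Taking $v=c/t$ and $t\to0$ gives $e^{c\cC}$.

Call a Hermitian matrix $H$ \emph{available} if $(t,e^{t\cL_H})\in\Sigma$ for all $t\ge0$. Taking $v=0$ shows that $K_u$ is available. Let $H$ be available, and suppose that the largest value $w$ of $|C_{jj}-C_{kk}|$ over its nonzero entries is positive. Let $H'$ consist of the entries attaining $w$. We have
\[
\tfrac12\bigl(e^{-c\cC}\cL_He^{c\cC}+e^{c\cC}\cL_He^{-c\cC}\bigr)=\cL_{H^c},
\qquad H^c_{jk}=\cosh\bigl(c(C_{jj}-C_{kk})\bigr)H_{jk},
\]
so $H^c$ is available by the Lie product formula. Taking $t=\theta/\cosh(cw)$ and $c\to\infty$ shows that $\cU(\theta H')$ is instantaneous for $\theta\ge0$. This extends to $\theta<0$, because $e^{-i\theta_jH'}\to I_n$ along some sequence $\theta_j\to\infty$. By the product formula again, $H-H'$ is available.

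Starting from $K_u$ and repeating this step, we write $K_u-Z_u$ as a finite sum of such matrices $H'$. A last use of the product formula completes the proof.
\end{proof}

\subsection{Stability analysis}

\begin{theorem}\label{thm:main}
Consider \eqref{sme} with the target and observable of Section~\ref{sec:model}, and assume {\rm(C1)} and {\rm(C2)}. Let $\tau\ge0$ and $0<\gamma<1/n^2$. Under the law \eqref{law}, $\rho_t\to\rho_d$ with probability $1$, for every initial state and every initial step input. If $\tau>0$, the same holds for all $0<\gamma<1/4$.
\end{theorem}

\begin{proof}
Assume that $\tau>0$ and $0<b<1/2$; the case $\tau=0$ is treated at the end. A \emph{plan} is a solution on $[0,\infty)$ of
\[
\dot\sigma=\bigl(\cL_{H(t)}+v(t)\,\cC\bigr)\sigma,\qquad H(t)\in\{K_{u(t)},Z_{u(t)}\},
\]
together with its step functions $u,v,H$, such that for almost every $t\ge0$
\begin{equation}\label{plan}
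u(t+\tau)=0\ \Rightarrow\ F(\sigma(t))>b,
\qquad
u(t+\tau)=1\ \Rightarrow\ C\sigma(t)\ne0 .
\end{equation}
We construct a plan leading to the target, show that the closed loop can follow any plan, and conclude by the zero--one law.

\medskip
\noindent\emph{Step 1. For every state $\sigma(0)$ and every step input on $[0,\tau)$, there is a plan with $u=0$ eventually and $F(\sigma(t))\to1$.}

Put $k_u=PK_uP$. While $H=Z_u$ and $v=0$, the block $P\sigma P$ evolves unitarily with Hamiltonian $k_u$. The remaining weight $q=\Tr((I_n-P)\sigma)$ obeys $\dot q=-2\Tr(C^2\sigma)$, and $\Tr(C^2\sigma)$ lies between two fixed positive multiples of $q$. So a positive $q$ stays positive and decreases to zero. Note that $q>0$ means $C\sigma\ne0$.

Begin with $H=K_u$ and $v=0$. Let $t_0\le\tau$ be the length of the initial interval, possibly empty, on which $\sigma=\rho_d$, and set $u=0$ on $[\tau,\tau+t_0)$. If $t_0=\tau$, keep $u=0$ forever and we are done. Otherwise, $C\sigma\neq0$ on some interval $(t_0,t_1]\subset[0,\tau]$ by Lemma~\ref{lem:hyp}(i). Use $H=Z_u$ on $[t_1,2\tau]$, and set $u=1$ from time $\tau+t_0$ until further notice.

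Choose $\beta\in(b,1/2)$, and let $\Pi$ be the time average of $e^{ik_1t}\rho_de^{-ik_1t}$. Since $\dim E=2$, the matrix $Q=\Pi-\beta P$ has trace $1-2\beta>0$. From time $2\tau$, use $H=K_1$ and Lemma~\ref{lem:hyp}(iii) to reach $\Tr(Q\sigma)>0$. By Lemma~\ref{lem:hyp}(i), condition \eqref{plan} holds on the way, and we can stop at a time when also $C\sigma\ne0$.

Now return to $H=Z_u$ and $v=0$, and wait until $q$ is so small that $\beta\Tr(P\sigma)>b\Tr\sigma$. Put $\varrho=P\sigma P/\Tr(P\sigma)$ and $f=\Tr(\rho_d\varrho)$. From now on $C\sigma\ne0$, and $f\ge\beta$ implies $F(\sigma)>b$. If $u$ is kept at $1$, the time average of $f$ is $\Tr(\Pi\varrho)>\beta$. Thus the following fact, proved in the Appendix, applies with time counted from the present moment.

\begin{proposition}\label{prop:two}
Let $k_0,k_1$ be Hermitian operators on $\mathbb C^2$, and let $\rho_d$ be a pure state commuting with $k_0$. Let a state $\varrho$ evolve by $\dot\varrho=-i[k_{u(t)},\varrho]$, and put $f=\Tr(\rho_d\varrho)$. Suppose that for $u\equiv1$ the time average of $f$ exceeds $\beta$. Then for every $\tau>0$ there are $T\ge\tau$ and a step function $u:[0,T]\to\{0,1\}$ such that $u=1$ on $[0,\tau)$, $u(t+\tau)=0$ only if $f(t)\ge\beta$, and $f\ge\beta$ on $[T-\tau,T]$.
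\end{proposition}

Use this input up to time $T$, and then take $u=v=0$ and $H=K_0$. By Lemma~\ref{lem:hyp}(ii), $F(\sigma)$ stays above $b$ and tends to $1$. Hence \eqref{plan} holds throughout.

\medskip
\noindent\emph{Step 2. The closed loop follows a plan with positive probability.}

Let $X$ be the metric space of pairs consisting of a state and a step input on $[0,\tau)$. The pair $x_k=(\rho_{k\tau},u(k\tau+\cdot))\in X$ is $\cF_{k\tau}$-measurable. Given a plan, define $\xi_j\in X$ in the same way from $\sigma/\Tr\sigma$ and the planned input. We claim that for each neighbourhood $U'$ of $\xi_{j+1}$ there are a neighbourhood $U$ of $\xi_j$ and $p>0$ such that, for all $k$,
\begin{equation}\label{follow}
\PP(x_{k+1}\in U'\mid\cF_{k\tau})\ge p\quad\text{on }\{x_k\in U\}.
\end{equation}

We may take $j=0$. If $C\sigma\ne0$, then $\sigma$ has a positive diagonal entry outside $E$, so
\begin{equation}\label{hide}
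F(e^{c\cC}\sigma)=\frac{\Tr(\rho_d\sigma)}{\Tr(e^{2cC}\sigma)}\to0
\quad\text{as }c\to+\infty\text{ or as }c\to-\infty .
\end{equation}
Given $\varepsilon>0$, by \eqref{plan} and continuity there is therefore a step function $c(t)$ on $[0,\tau]$ such that, outside a set of measure less than $\varepsilon$, the matrix $\hat\sigma(t)=e^{c(t)\cC}\sigma(t)$ satisfies
\begin{equation}\label{strict}
F(\hat\sigma(t))>b\ \text{ if }u(t+\tau)=0,\qquad
F(\hat\sigma(t))<a\ \text{ if }u(t+\tau)=1 .
\end{equation}

Divide $[0,\tau]$ into short intervals on which $u,v,H,c$ are constant. On an interval of length $\delta$, apply from right to left the factors of
\[
e^{\delta v\cC}\;\cU\bigl(\delta(H-Z_u)\bigr)\;e^{-c\cC}\;\cU\bigl(\delta(Z_u-K_u)\bigr)\;e^{\delta\cL_{K_u}}\;e^{c\cC}
=\mathrm{id}+\delta(\cL_H+v\cC)+O(\delta^2).
\]
The identity holds because $\cL_{Z_u}$ commutes with $\cC$. As the mesh tends to zero, the resulting matrix approaches $\sigma(t)$ at the division points, and it approaches $\hat\sigma(t)$ while the factors $e^{\delta\cL_{K_u}}$ are running, in both cases uniformly. All other factors are instantaneous by Lemma~\ref{lem:fast}. For a fixed fine mesh, approximate them by propagators of \eqref{ode} over very short times, and take these times out of $e^{\delta\cL_{K_u}}$.

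We obtain a solution of \eqref{ode} with data $\xi_0$ which ends arbitrarily near $\sigma(\tau)$ and satisfies the inequalities \eqref{strict} outside a set of measure less than $\varepsilon$. The same is true of every trajectory uniformly close enough to it after normalisation. Wherever \eqref{strict} holds, the law \eqref{law} issues the planned command, whatever its preceding value. For small $\varepsilon$, Lemma~\ref{lem:record}(ii) now gives \eqref{follow}.

\medskip
\noindent\emph{Step 3. Convergence with probability $1$.}

Since $[K_0,\rho_d]=0$ and $C\rho_d=0$, equation \eqref{sme} gives
\begin{equation}\label{dF}
dF_t=u(t)g_t\,dt+h_t\,dW_t,\qquad |g_t|,|h_t|\le\kappa,
\end{equation}
for a constant $\kappa$. Fix $0<\varepsilon<1-b$, and let $G$ be the event that $F_t>1-\varepsilon$ for all large $t$. The set
\[
O=\{(\rho,u)\in X:\ 1-F(\rho)+\kappa\|u\|_{L^1}<\varepsilon/2\}
\]
is an open neighbourhood of $(\rho_d,0)$. Suppose that $x_k\in O$, and let $R$ be the first time after $k\tau$ at which $F_t\le1-\varepsilon$. Only the command $0$ is issued between $k\tau$ and $R$, so optional stopping in \eqref{dF} gives $\varepsilon\,\PP(R<\infty\mid\cF_{k\tau})\le\varepsilon/2$. Thus
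\begin{equation}\label{stay}
\PP(G\mid\cF_{k\tau})\ge\tfrac12\quad\text{on }\{x_k\in O\}.
\end{equation}

By Step 1, every point of $X$ starts a plan with $\xi_m\in O$ for some $m$. Applying \eqref{follow} backwards along this plan and using \eqref{stay}, we find a neighbourhood of that point such that $\PP(G\mid\cF_{k\tau})$ has a positive lower bound, independent of $k$, when $x_k$ lies in it. The set $X_M$ of pairs whose input has at most $M$ jumps is compact. Hence $\PP(G\mid\cF_{k\tau})\ge p_M>0$ on $\{x_k\in X_M\}$.

Let $J$ be the number of jumps of the input in $x_{k+1}$. Summing the squared increments of \eqref{dF} between the corresponding commands gives
\[
(b-a)^2\,\mathbb E[J-1\mid\cF_{k\tau}]\le2\kappa^2(\tau^2+\tau).
\]
So, for a large fixed $M$, $\PP(x_{k+1}\in X_M\mid\cF_{k\tau})\ge1/2$, and therefore $\PP(G\mid\cF_{k\tau})\ge p_M/2$ almost surely for every $k$. By L\'evy's zero--one law, the left side converges to the indicator of $G$. Thus $\PP(G)=1$. Since $\varepsilon$ is arbitrary, $F_t\to1$ almost surely.

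\medskip
\noindent\emph{The case $\tau=0$.} Here $b<1/n$, and \eqref{stay} holds at any stopping time at which $F_t>1-\varepsilon/2$. Until the next switch, the closed loop agrees with the system whose input is frozen. Apply Lemma~\ref{lem:record}(ii) to that system and use compactness of the set of states. Each of the following then has conditional probability at least some fixed $p>0$.
\begin{itemize}
\item If $u=0$, then $F_t$ exceeds $1-\varepsilon/2$ or the input switches to $1$, by Lemma~\ref{lem:hyp}(ii).
\item If $u=1$, then the input switches to $0$, by Lemma~\ref{lem:hyp}(iii) with $Q=\rho_d-bI_n$.
\item After a switch to $0$, where $F_t=b$, the fidelity exceeds $1-\varepsilon/2$ before falling to $a$, by Lemma~\ref{lem:hyp}(ii).
\end{itemize}
Hence $\PP(G\mid\cF_t)\ge p^3/2$ for all $t$, and the zero--one law applies as before.
\end{proof}

\begin{remark}\label{rem:gap}
The argument of \citet{source} cannot be used in place of the one above. Its second step asserts that, after entering $\{F>b\}$, the state remains in $\{F>a\}$ with probability at least $\gamma/(2-\gamma)$. Suppose that the initial history lies in $\{F\le a\}$, and let $R$ be the first entrance time. Then $u=1$ throughout $[R,R+\tau)$. By Lemma~\ref{lem:hyp}(i), \eqref{hide}, Lemma~\ref{lem:record}(ii) and compactness, under $u=1$ the fidelity falls below $a$ within a unit of time with probability at least some $p>0$, from every state. The probability of remaining in $\{F>a\}$ is therefore at most $(1-p)^{\lfloor\tau\rfloor}$, which contradicts the asserted bound for large $\tau$.

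In addition, its first step asserts that $\rho_t\to I_n/n$ under $u\equiv1$, whereas for $\eta=1$ a pure state stays pure. The proof of its Proposition~2 also moves a limit inside an expectation without showing that the pathwise limit exists. None of these statements is used here.
\end{remark}

\section{Conclusions}\label{sec:conclusion}

We have proved that the delayed bang-bang-like law prepares the target GHZ state almost surely under the assumptions of \citet{source}, for every constant delay. For a positive delay, any threshold $0<\gamma<1/4$ works, because the relevant dimension is that of the eigenspace $E$ and not that of the whole system. The proof relies on records that may be very unlikely, so it gives no useful estimate of the preparation time. The dependence of that time on the delay, and the switching Lyapunov law also proposed by \citet{source}, are not addressed here.

\appendix
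\section{Appendix}
\subsection{Proof of Proposition \ref{prop:two}}

\begin{proof}
We keep $u=1$ except on finitely many intervals, called \emph{pauses}. A pause is permitted if $f\ge\beta$ on its translate by $-\tau$, which must lie in $[0,\infty)$. Without pauses, $f$ is a constant plus a sinusoid, with mean greater than $\beta$. If $f\ge\beta$ always, there is nothing to prove. Otherwise $k_1$ is not scalar, and $f\ge\beta$ on intervals of a fixed length $L$, separated by gaps of length $\ell<L$.

\emph{Case 1: $k_0$ is scalar.} A pause then freezes $\varrho$. Let $I$ be a maximal interval on which $f\ge\beta$, with $|I|\ge L$ and with no pause after it. Initially such an interval exists. If $|I|\ge\tau$, we are done. Otherwise $I+\tau$ lies to the right of $I$, and within time $\ell$ of its left end there is a time at which $f\ge\beta$. Pause from that time to the right end of $I+\tau$. This is permitted, and it stretches an interval of length $L$ on which $f\ge\beta$ to length at least $L+|I|-\ell$. Take this interval as the new $I$. Each round gains at least $L-\ell>0$, so the process ends.

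\emph{Case 2: $k_0$ is not scalar.} Let $r$ and $e$ be the Bloch vectors of $\varrho$ and $\rho_d$, so that $f=(1+e\cdot r)/2$. Then
\[
\dot r=\omega_0\,e\times r\quad(u=0),\qquad \dot r=\omega_1\,\nu\times r\quad(u=1),
\]
where $\omega_0,\omega_1\ne0$ and the unit vector $\nu$ is oriented so that $\nu\cdot e\ge0$. The length $|r|$ never changes. For $u=1$, the vector $r$ runs around a circle determined by $s=\nu\cdot r$, on which $f$ has mean $(1+s\,\nu\cdot e)/2$. Let $s_*$ be the supremum of the values of $s$ attainable with finitely many permitted pauses. It is at least the initial value, so the mean of $f$ on the circle $s_*$ exceeds $\beta$.

Suppose that $f$ is not constant on this circle, and run around it with $u=1$. Then $f>\beta$ on open intervals longer than half a period. Any translate of such an interval contains times with $\dot f$ of either sign. So there is $t>\tau$ with $f(t-\tau)>\beta$ and $(\omega_0/\omega_1)\dot f(t)<0$. A short pause starting at $t$ is permitted, and it changes $s$ at the initial rate
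\[
\omega_0\,\nu\cdot(e\times r)=-2(\omega_0/\omega_1)\dot f(t)>0,
\]
where $\dot f(t)$ is the derivative under $u=1$. It therefore raises $s$ above $s_*$. By continuity, on an attainable circle close enough to the circle $s_*$ we can wait for the corresponding point and do the same, again reaching $s>s_*$. This contradicts the definition of $s_*$.

Thus $f$ is constant, and greater than $\beta$, on the circle $s_*$. Consequently $f>\beta$ on the whole of some attainable circle. Reaching that circle and keeping $u=1$ for a further time $\tau$ completes the proof.
\end{proof}

\end{document}
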